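# Moderate deviations for convex regression M–estimators with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex M–estimators of regression with $d$ parameters, independent observations and an arbitrary fixed design of maximal leverage $h$. The score may be discontinuous. Near the true value, it must be bounded and have a smooth mean with nondegenerate slope. For small $dh^2$ and $\log(1/h)\le x\le c/h$, we prove that each normalized contrast is within $C(\sqrt{dh}+h^{1/4}x^{3/4})$ of its linear approximation, with probability at least $1-e^{-x}$. Neither term can be reduced in order. Hence, contrasts have Gaussian moderate deviations at every speed $a_n^2\to\infty$ with $dh\ll a_n^2\ll 1/h$. We give balanced designs on which both restrictions are necessary for the least absolute deviation estimator with normal errors. For balanced designs this range is nonempty whenever $d=o(n^{2/3})$, which includes dimensions where asymptotic normality can fail. We also bound the remainder in arbitrary norms.

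**Key Words:** M–estimators, moderate deviations, Bahadur representation, quantile regression, leverage, increasing dimension.

**AMS subject classification:** 60F10, 62E20, 62J05.

## 1 Introduction

This paper is about the tails of regression M–estimators of large dimension. Let $Y_1,\dots,Y_n$ be independent r.v.'s, let $z_1,\dots,z_n$ be nonrandom vectors spanning $\mathbb R^d$, and let $g(y,t)$ be a measurable real function which is convex in $t\in\mathbb R$. The estimator $\hat\theta_n$ is any minimizer of

$$\sum_{j=1}^n g(Y_j,z_j'\theta),\qquad \theta\in\mathbb R^d. \tag{1.1}$$

Let $\psi_j(t)$ be the right derivative of $t\mapsto g(Y_j,z_j'\theta_0+t)$, and let $m_j(t)=E[\psi_j(t)]$. The true value $\theta_0$ satisfies $m_j(0)=0$ for each $j$. Put $\kappa_j=m_j'(0)$ and

$$S_n=\sum_{j=1}^n\kappa_jz_jz_j',\qquad h=\max_{1\le j\le n}\kappa_jz_j'S_n^{-1}z_j .$$

The maximal leverage $h$ is at least $d/n$. We call a design balanced if $h$ is of order $d/n$. The linear approximation to the estimator and its remainder are

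$$\zeta_n=-S_n^{-1/2}\sum_{j=1}^nz_j\psi_j(0),\qquad \Delta_n=S_n^{1/2}(\hat\theta_n-\theta_0)-\zeta_n .$$

Random vectors $T_n$ satisfy the large deviation principle (LDP) with speed $a_n^2\to\infty$ and rate function $I$ if, for every Borel set $A$, the limit points of $a_n^{-2}\log\Pr\{T_n\in A\}$ lie between $-\inf_{A^o}I$ and $-\inf_{\bar A}I$. Arcones (2002) derived principles of this kind for M–estimators by showing that the remainder is exponentially negligible. For unit vectors $b_n$, this means that

$$\lim_{n\to\infty}a_n^{-2}\log\Pr\{|b_n'\Delta_n|\ge\tau a_n\}=-\infty \tag{1.2}$$

for each $\tau>0$. His Theorem 2.3 treats the least absolute deviation estimator, with $d$ fixed, under the single design condition $a_n^2h\to0$. The dimension does not appear in this condition, and it is natural to ask what happens when $d$ grows.

We answer this question for locally bounded scores with a smooth mean. Our main result is that, when $dh^2$ is small,

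$$\Pr\{|b'\Delta_n|>C(\sqrt{dh}+h^{1/4}x^{3/4})\}\le e^{-x},\qquad \log(1/h)\le x\le c_0/h, \tag{1.3}$$

for every design and every unit vector $b$. The term $h^{1/4}x^{3/4}$ is the remainder of Bahadur (1966) and Kiefer (1967) for a sample quantile of $1/h$ observations. The only further cost of the dimension is the shift $\sqrt{dh}$, which does not grow with $x$. It follows that (1.2) and the Gaussian moderate deviations hold if

$$a_n^2h\to0\quad\text{and}\quad a_n^{-2}dh\to0. \tag{1.4}$$

We give designs on which (1.4) is also necessary, although other designs may allow more. For balanced designs, (1.4) reads $d^2/n\ll a_n^2\ll n/d$. So, for $n^{1/2}\ll d\ll n^{2/3}$, a contrast may fail to be asymptotically normal, and yet its tails are Gaussian on the logarithmic scale throughout this range.

Moderate deviations in fixed dimension were developed further by Gao and Zhao (2011) and Ermakov (2026). Work in increasing dimension starts with Huber (1973) and is mostly about asymptotic normality. For smooth scores, Portnoy (1985) and Mammen (1989) reach dimensions of order $n^{2/3}$, up to logarithms. Lei, Bickel and El Karoui (2018) allow $d$ proportional to $n$, for smooth strongly convex losses and under further conditions on the design.

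For discontinuous scores, Welsh (1989) and He and Shao (2000) need $d^3/n\to0$, up to logarithms. For quantile regression with light–tailed random designs, Pan and Zhou (2021) give an exponential bound on $|\Delta_n|$ whose leading term is $n^{-1/4}(d+x)^{3/4}$, again up to logarithms. For a contrast in a balanced design, (1.3) replaces the resulting lower limit $d^{3/4}n^{-1/4}$ on $a_n$ by $dn^{-1/2}$. He, Pan, Tan and Zhou (2023) study a smoothed estimator. For the special designs of panels with fixed effects, Galvao, Gu and Volgushev (2020) obtain normality under a condition close to $dh\to0$. Arellano, Higgins and Weidner (2026) identify a bias for these designs, which has order $\sqrt{dh}$ in our normalization.

Our proof does not use uniform bounds on an empirical process in $\theta$. We bound the contrast by a difference of two Gaussian averages of the convex conjugate of the criterion. The Gaussian noise is just large enough to hide one observation, and its length is $\sqrt{dh}$. We then estimate this difference by leaving out one observation at a time, under exponentially tilted laws.

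Several ingredients are borrowed. A random linear term is used to hide one observation in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011). Gaussian smoothing of a conjugate appears in Abernethy, Lee, Sinha and Tewari (2014). Leave–one–out analysis of regression M–estimators was developed by El Karoui, Bean, Bickel, Lim and Yu (2013). Bounding the derivative of a Laplace transform through conditional resampling is in the spirit of Chatterjee (2007).

Section 2 contains the results and examples, and Section 3 the proofs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$ norm of a r.v. The letter $c$ stands for positive constants which depend only on the number $B$ below, and need not be the same at each occurrence.

## 2 Moderate deviations in increasing dimension

Everything rests on the following inequality, which holds for each fixed $n$.

**Theorem 2.1.** *With the notation of Section 1, suppose that there is a $B\ge1$ such that, for each $j$:*

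*(i) $|\psi_j(t)|\le B$ for $|t|\le B^{-1}$, whatever the value of $Y_j$.*

*(ii) $m_j$ is differentiable on $[-B^{-1},B^{-1}]$, $m_j(0)=0$ and $B^{-1}\le\kappa_j\le B$.*

*(iii) $|m_j'(t)-\kappa_j|\le B|t|$ for $|t|\le B^{-1}$.*

*Then, there are $c_0,C>0$, depending only on $B$, with the following property. Let $b\in\mathbb R^d$ be a unit vector, and let*

$$dh^2\le c_0,\qquad \log(1/h)\le x\le c_0/h. \tag{2.1}$$

*With probability at least $1-e^{-x}$, (1.1) has a minimizer, and every minimizer satisfies*

$$|b'\Delta_n|\le C(\sqrt{dh}+h^{1/4}x^{3/4}) \tag{2.2}$$

*and*

$$\max_{1\le j\le n}|z_j'(\hat\theta_n-\theta_0)|\le C(hx+dh^2)^{1/2}. \tag{2.3}$$

By (2.3), the fitted values are uniformly consistent when $dh^2\to0$.

The next theorem deals with many contrasts at once. For $T\subset\mathbb R^d$, let $w(T)=E[\sup_{b\in T}|b'\Gamma|]$, where $\Gamma$ is a standard normal vector. Taking for $T$ a multiple of a dual unit ball gives a bound in any norm.

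**Theorem 2.2.** *Assume (i)–(iii). The constants $c_0$ and $C$ can be chosen so that, under (2.1), for each subset $T$ of the Euclidean unit ball, with probability at least $1-e^{-x}$, (1.1) has a minimizer and every minimizer satisfies*

$$\sup_{b\in T}|b'\Delta_n|\le C\left(\sqrt{dh}+\frac{w(T)+\sqrt x}{\sqrt{\log(1/(hx+dh^2))}}\right).$$

The usual bound for $\sup_{b\in T}|b'\Gamma|$ at this level has order $w(T)+\sqrt x$. Apart from the shift $\sqrt{dh}$, the remainder is of smaller order than this in every norm, as $hx+dh^2\to0$.

In the limit theorems, the dimension, the design and the laws of the observations may all change with $n$. If (1.1) has no minimizer, $\hat\theta_n$ is defined arbitrarily.

**Theorem 2.3.** *Assume (i)–(iii), with $B$ independent of $n$. Let $a_n\to\infty$ and $a_n^2h\to0$, and suppose that $\nu:=\limsup_{n\to\infty} a_n^{-1}\sqrt{dh}<\infty$. Then, (1.2) holds for all unit vectors $b_n$ and each $\tau>C\nu$.*

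*Suppose also that $\nu=0$. Let $A_n$ be $p\times d$ matrices with orthonormal rows, with $p$ fixed, such that $\mathrm{Cov}(A_n\zeta_n)$ converges to a nonsingular matrix $\Sigma$. Then, $a_n^{-1}A_nS_n^{1/2}(\hat\theta_n-\theta_0)$ satisfies the LDP with speed $a_n^2$ and rate function $I(t)=2^{-1}t'\Sigma^{-1}t$.*

**Example 2.1.** (Regression quantiles). Let $Y_j=z_j'\theta_0+U_j$, where $U_j$ has df $F_j$ and $F_j(0)=\alpha\in(0,1)$. Take $g(y,t)=(y-t)(\alpha-I(y<t))$. Then, $\psi_j(t)=I(U_j\le t)-\alpha$. Conditions (i)–(iii) hold if, in a fixed neighborhood of zero, the densities are uniformly Lipschitz and bounded away from zero and infinity. The errors need not be symmetric or identically distributed, and need not have moments.

Consider in particular the least absolute deviation estimator with i.i.d. errors of median zero, whose density $f$ is positive and Lipschitz near zero. Let $W_n=\sum_jz_jz_j'$. Under (1.4), $a_n^{-1}b_n'W_n^{1/2}(\hat\theta_n-\theta_0)$ satisfies the LDP with rate function $2f(0)^2t^2$. For fixed $d$, Theorem 2.3 in Arcones (2002) needs only a positive derivative of the df at zero. (The factor $2^{-1}$ in the rate function stated there should be $2$.)

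**Example 2.2.** (Huber's estimator and logistic regression). For Huber's loss with threshold $k$, $m_j'(t)=\Pr\{|U_j-t|\le k\}$. The theorems apply if $m_j(0)=0$, the errors have uniformly bounded densities and $\inf_j\Pr\{|U_j|\le k\}>0$. They apply to the logistic maximum likelihood estimator if $\max_j|z_j'\theta_0|$ is bounded.

One family of balanced designs shows that the conditions (1.4), the condition $dh^2\to0$ and the shift $\sqrt{dh}$ cannot be improved.

**Theorem 2.4.** *Let $k$ be even and $n=dk+1$. Let the design consist of $k$ copies of each coordinate vector of $\mathbb R^d$ and one copy of $z_0=d^{-1/2}(1,\dots,1)'$, so that $(k+1)^{-1}\le h\le k^{-1}$. Let the errors be i.i.d. standard normal, and let $\hat\theta_n$ be any least absolute deviation estimator. Along any sequence of these designs with $k\to\infty$:*

*(a) Given $a_n\to\infty$, the r.v.'s $a_n^{-1}b_n'W_n^{1/2}(\hat\theta_n-\theta_0)$ satisfy the LDP with speed $a_n^2$ and rate function $t^2/\pi$, for every sequence of unit vectors $b_n$, if and only if (1.4) holds.*

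*(b) $\max_j|z_j'(\hat\theta_n-\theta_0)|\to0$ in probability if and only if $dh^2\to0$.*

*(c) If $d\to\infty$ and $dh^2\to0$, then $\liminf\Pr\{|z_0'\Delta_n|\ge c\sqrt{dh}\}\ge1/2$ for an absolute constant $c>0$.*

The second term in (2.2) is already needed in dimension one.

**Example 2.3.** (Sample median). Let $d=1$, $z_j=1$ and $g(y,t)=|y-t|$, and let the $Y_j$ be uniform on $[-1,1]$. Then, $\theta_0=0$, $\kappa_j=1$ and $h=1/n$. Let $x\to\infty$ with $x=o(n)$. Put $A=-\sum_j\psi_j(0)$, $r=n^{1/4}x^{3/4}$ and $t=(A+r)/n$.

The event $\sqrt{nx}\le A\le2\sqrt{nx}$ has probability $\exp(-(1/2+o(1))x)$. Given $A$, we have $\sum_j\psi_j(t)=2N-A$, where $N$ is binomial with parameters $(n+A)/2$ and $t$. On this event, $N$ has mean $A/2+(1/2+o(1))r$ and variance $(1/2+o(1))A$, and $r=o(A)$. By the moderate deviations of the binomial law, $N<A/2$ has conditional probability at least $\exp(-(1/4+o(1))x)$. In that case $\hat\theta_n>t$. Therefore,

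$$\Pr\{\Delta_n>h^{1/4}x^{3/4}\}\ge\exp(-(3/4+o(1))x).$$

## 3 Proofs

Up to a term free of $\theta$, (1.1) equals $\sum_j\int_0^{z_j'(\theta-\theta_0)}\psi_j(t)\,dt$. Replace $z_j$ by $\kappa_j^{1/2}z_j$ and $\psi_j(t)$ by $\kappa_j^{-1/2}\psi_j(\kappa_j^{-1/2}t)$. This does not change the criterion, $S_n$, $h$ or $\zeta_n$, and (i)–(iii) hold with $B^3$ in place of $B$. So, in proving Theorems 2.1 and 2.2, we assume that $\kappa_j=1$.

Let $X$ be the $n\times d$ matrix with rows $z_j'S_n^{-1/2}$. It maps $\mathbb R^d$ isometrically onto a subspace $V$ of $\mathbb R^n$. Let $H=XX'$ be the projection onto $V$, with columns $H_j$, and let $h_j=|H_j|^2$. Then, $h_j\le h$, $\sum_jh_j=d$ and $v_j=H_j'v$ for $v\in V$. We use the parameter $v=XS_n^{1/2}(\theta-\theta_0)\in V$. The linear approximation becomes $v^0=X\zeta_n=-H\psi(0)$, where $\psi(0)=(\psi_j(0))_{j\le n}$.

We first study a modified criterion. Fix $0<\delta\le(2B)^{-1}$, and write $[t]=\max(-\delta,\min(t,\delta))$. Define

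$$g_j(t)=\int_0^t(\psi_j([y])+y-[y])\,dy,\qquad \mu_j(t)=m_j([t])+t-[t],\qquad G(v)=\sum_{j=1}^ng_j(v_j).$$

The function $G$ is convex, and agrees with the original criterion on the cube $[-\delta,\delta]^n$. Both one–sided derivatives of $g_j$ at $t$ have mean $\mu_j(t)$. By (ii) and (iii),

$$\tfrac12\le\frac{\mu_j(t)-\mu_j(\tilde t)}{t-\tilde t}\le\tfrac32,\qquad |\mu_j(t)-t|\le B[t]^2. \tag{3.1}$$

For subgradients $\gamma\in\partial g_j(t)$ and $\tilde\gamma\in\partial g_j(\tilde t)$, we have

$$|\gamma-\mu_j(t)|\le2B,\qquad |\gamma-\mu_j(t)-\psi_j(0)|\le\psi_j(\delta)-\psi_j(-\delta)+2\delta, \tag{3.2}$$

$$(\gamma-\tilde\gamma)(t-\tilde t)\ge|t-\tilde t|\,(|t-\tilde t|-2\delta)^+. \tag{3.3}$$

For $\xi\in V$, let

$$G^*(\xi)=\max_{v\in V}(\xi'v-G(v)).$$

The set of maximizers is $\partial G^*(\xi)$. Let $v(\xi)$ be its element of least norm. There is a vector $\gamma(\xi)$ with $\gamma_j(\xi)\in\partial g_j(v_j(\xi))$ and $H\gamma(\xi)=\xi$, and we again take the one of least norm. These choices are measurable. Also, $|v(\xi)|\le c(|\xi|+\sqrt n)$ for all values of the data, which justifies the integrations and differentiations below.

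Next, we leave out one observation. Let $v^{(j)}(\xi)$ be defined as $v(\xi)$, with $g_j$ replaced by $E[g_j]$. Put

$$t_j^\pm(\xi)=v_j^{(j)}(\xi\pm3BH_j),\qquad J_j(\xi)=[t_j^-(\xi),t_j^+(\xi)].$$

The interval $J_j(\xi)$ does not depend on $Y_j$, and

$$v_j(\xi)\in J_j(\xi)\quad\text{for every value of }Y_j. \tag{3.4}$$

Indeed, $v(\xi)$ is a maximizer in the problem without $Y_j$ at the point $\xi-yH_j$, where $y=\gamma_j(\xi)-\mu_j(v_j(\xi))$ and $|y|\le2B$. By monotonicity of the subdifferential, $(y\pm3B)(t_j^\pm(\xi)-v_j(\xi))\ge0$.

For the next three lemmas, fix a unit vector $u\in V$, a point $\xi_0\in V$ and a number $s\ge\sqrt{dh}+|\xi_0|$. Let $\eta$ and $\tilde\eta$ be independent $N(su,hH)$ vectors, independent of the data. We write $\langle\cdot\rangle$ for the average over $(\eta,\tilde\eta)$, with the data fixed. Put

$$\xi=\xi_0+2\eta,\qquad \tilde\xi=\xi_0+\tilde\eta .$$

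Let $v,\gamma$ and $\tilde v,\tilde\gamma$ be the values of $v(\cdot),\gamma(\cdot)$ at $\xi$ and at $\tilde\xi$. Define

$$\bar v=\langle v\rangle,\qquad R=\langle G^*(\xi)-G^*(\tilde\xi)\rangle-s\,u'v^0 .$$

For each $\hat v\in\partial G^*(\xi_0)$, convexity along a ray gives

$$\eta'\hat v\le G^*(\xi_0+2\eta)-G^*(\xi_0+\eta)\le\eta'v .$$

Averaging, we get

$$s\,u'(\hat v-v^0)\le R\le s\,u'(\bar v-v^0)+\langle(\eta-su)'v\rangle. \tag{3.5}$$

So, it suffices to bound the upper tail of $R$. Let

$$D_j=\langle\mathrm{dist}(J_j(\xi),J_j(\tilde\xi))^2\rangle^{1/2},\qquad K_j=\mathrm{diam}(J_j(\xi)\cup J_j(\tilde\xi)),$$

where dist is the length of the gap between two intervals, and is zero if they meet. Let $D=(D_j)_{j\le n}$. Neither $D_j$ nor $K_j$ depends on $Y_j$. The role of the Gaussian noise is to make the gap control the diameter.

**Lemma 3.1.** *We have $\langle K_j^{3/2}\rangle^{2/3}\le cD_j$. Moreover, if a dagger denotes the effect of replacing $Y_j$ by any other value, then*

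$$|R^\dagger-R|\le c_1(D_j+s|u_j|),\qquad |\bar v^\dagger-\bar v|\le ch^{-1/2}D_j,$$

*where $c_1$ depends only on $B$.*

PROOF. We have

$$K_j\le(t_j^+(\xi)-t_j^-(\tilde\xi))^++(t_j^+(\tilde\xi)-t_j^-(\xi))^+.$$

Let $f(\xi,\tilde\xi)=(t_j^-(\xi)-t_j^+(\tilde\xi))^+$, so that $\langle f^2\rangle\le D_j^2$. The first term on the right equals $f(\xi+6BH_j,\tilde\xi-6BH_j)$. Let $L$ be the density of the law of this shifted pair with respect to the law of $(\xi,\tilde\xi)$. The covariances of $\xi$ and $\tilde\xi$ are $4hH$ and $hH$, and $|H_j|^2\le h$. Hence, $\langle L^4\rangle\le c$. By Hölder's inequality,

$$\langle f^{3/2}L\rangle\le\langle f^2\rangle^{3/4}\langle L^4\rangle^{1/4}\le cD_j^{3/2}.$$

The second term is treated in the same way. This proves the first claim.

The function $\phi=g_j^\dagger-g_j$ is Lipschitz with constant $2B$. Comparing maximizers,

$$\phi(v_j^\dagger)\le G^*(\xi)-G^{*\dagger}(\xi)\le\phi(v_j),$$

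and similarly at $\tilde\xi$. By (3.4), the quantity

$$\Theta=(G^{*\dagger}-G^*)(\xi)-(G^{*\dagger}-G^*)(\tilde\xi)$$

satisfies $|\Theta|\le2BK_j$. Since $u'v^0$ changes by at most $2B|u_j|$, the bound on $R^\dagger-R$ follows.

The gradient of $G^*$ is $v(\cdot)$ almost everywhere. So, Gaussian integration by parts gives $2h\bar v=\langle(\eta-su)G^*(\xi)\rangle$. Since $\eta-su$ is centered and independent of $\tilde\xi$,

$$2h(\bar v^\dagger-\bar v)=\langle(\eta-su)\Theta\rangle .$$

For a unit vector $w\in V$, $w'(\eta-su)$ is $N(0,h)$. Hölder's inequality with exponents $3$ and $3/2$ gives $|\langle w'(\eta-su)\Theta\rangle|\le c\sqrt h\,D_j$. Taking the supremum over $w$ ends the proof. □

Let $P$ be the law of the data, and let $c_2=(8c_1)^{-1}$. Given $0\le\lambda\le c_2/\delta$ and $\rho\in(0,\infty]$, let $Q$ be the probability with density proportional to $\exp(\lambda\min(R,\rho))$ with respect to $P$. Let $P_j$ and $Q_j$ denote conditional expectation given $(Y_i)_{i\ne j}$, under $P$ and under $Q$. Put

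$$\omega_j=c_1\lambda(D_j+s|u_j|).$$

This does not depend on $Y_j$. By Lemma 3.1,

$$e^{-\omega_j}\le dQ_j/dP_j\le e^{\omega_j}. \tag{3.6}$$

The constants in the next two lemmas do not depend on $\lambda$, $\rho$ or $\delta$.

**Lemma 3.2.** *We have $E_Q[|D|^2]\le cs^2$ and $E_Q[|\omega|^2]\le c\lambda^2s^2$.*

PROOF. Let $\mathcal E_j=\langle(\gamma_j-\tilde\gamma_j)(v_j-\tilde v_j)\rangle\ge0$. We have $H(\gamma-\tilde\gamma)=2\eta-\tilde\eta$, whose $j$–th coordinate is $N(su_j,5hh_j)$. Also, $|v_j-\tilde v_j|\le K_j$. By Hölder's inequality and Lemma 3.1,

$$\sum_j\mathcal E_j=\sum_j\langle(2\eta_j-\tilde\eta_j)(v_j-\tilde v_j)\rangle\le c\sum_j(s|u_j|+\sqrt{hh_j})D_j\le cs|D|. \tag{3.7}$$

We bound $\mathcal E_j$ from below in two ways. First, (3.3) and (3.4) give $\mathcal E_j\ge D_j^2-2\delta D_j$. Second, suppose that $t:=t_j^-(\xi)>\tilde t:=t_j^+(\tilde\xi)$. By (3.4) and convexity,

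$$(\gamma_j-\tilde\gamma_j)(v_j-\tilde v_j)\ge(g_j'(t-)-g_j'(\tilde t+))(t-\tilde t).$$

The points $t$ and $\tilde t$ do not depend on $Y_j$. So, by (3.1), the $P_j$–mean of the right side is at least $(t-\tilde t)^2/2$. The same argument applies when the intervals are in the opposite order. Hence, $P_j\mathcal E_j\ge D_j^2/2$.

Now, there are three cases.

- If $D_j\ge4\delta$, the first bound gives $D_j^2\le2Q_j\mathcal E_j$.
- If $\omega_j\le1$, the second bound and (3.6) give $D_j^2\le6Q_j\mathcal E_j$.
- If $D_j<4\delta$ and $\omega_j>1$, then $D_j+s|u_j|>8\delta$, because $c_1\lambda\le(8\delta)^{-1}$. Hence, $D_j\le s|u_j|$.

In every case, $D_j^2\le6Q_j\mathcal E_j+s^2u_j^2$. Summing and using (3.7),

$$E_Q[|D|^2]\le cs(E_Q[|D|^2])^{1/2}+s^2.$$

Both claims follow. □

**Lemma 3.3.** *We have*

$$E_Q[R]\le cs^2+cs\sum_{j=1}^n|u_j|\,E_Q[\min(\delta(e^{\omega_j}-1),1)].$$

PROOF. Write $\langle\gamma\rangle=\bar v+\beta+\varepsilon$, where

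$$\beta_j=\langle\mu_j(v_j)\rangle-\bar v_j,\qquad \varepsilon_j=\langle\gamma_j-\mu_j(v_j)\rangle .$$

Averaging the equation $H\gamma=\xi$ gives

$$\bar v+H\beta+H\varepsilon=\xi_0+2su. \tag{3.8}$$

Let $Z=\sum_j[\bar v_j]^4$. Since $\langle|v_j-\bar v_j|\rangle\le2\langle|v_j-\tilde v_j|\rangle\le cD_j$, (3.1) implies

$$|\beta|\le B\sqrt Z+c|D|. \tag{3.9}$$

By (3.4), both $P_j\gamma_j$ and $\mu_j(v_j)$ lie between $\mu_j(t_j^-(\xi))$ and $\mu_j(t_j^+(\xi))$. Also, $|\varepsilon_j|\le2B$, and by (3.6) the total variation distance between $Q_j$ and $P_j$ is at most $\omega_j$. Therefore,

$$|P_j\varepsilon_j|\le cD_j,\qquad |Q_j\varepsilon_j|\le c(D_j+\omega_j). \tag{3.10}$$

We claim that

$$E_Q[Z]\le cs^2. \tag{3.11}$$

Let $y\in V$ have coordinates $y_j=\sum_iH_{ij}[\bar v_i]^3$. Then, $y'\bar v\ge Z$ and $|y|\le\delta\sqrt Z$. Take the inner product of (3.8) with $y$, and use (3.9) and $\delta B\le1/2$. We get

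$$Z/2\le c\sqrt Z\,(s+|D|)-y'\varepsilon. \tag{3.12}$$

Fix $j$. Draw the data from $Q$, and let the dagger refer to redrawing $Y_j$ from its conditional law under $Q$. The two samples are exchangeable. So,

$$E_Q[y_j\varepsilon_j]=E_Q[y_jQ_j\varepsilon_j]+E[(y_j-y_j^\dagger)\varepsilon_j].$$

Let $L_j^2=\sum_iH_{ij}^2[\bar v_i]^4$, so that $\sum_jL_j^2\le hZ$. We have $|[t]^3-[\tilde t]^3|\le2([t]^2+[\tilde t]^2)|t-\tilde t|$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$|y_j-y_j^\dagger|\le2(L_j+L_j^\dagger)|\bar v-\bar v^\dagger|\le ch^{-1/2}D_j(L_j+L_j^\dagger).$$

Since $D_j$ does not depend on $Y_j$, $E[D_jL_j^\dagger]=E_Q[D_jL_j]$. Summing over $j$, and using (3.10), Lemma 3.2 and $\delta\lambda\le c_2$,

$$|E_Q[y'\varepsilon]|\le cE_Q[\sqrt Z\,(|D|+\delta|\omega|)]\le cs(E_Q[Z])^{1/2}.$$

This and (3.12) prove (3.11). In particular, $E_Q[|\beta|]\le cs$.

Let $r=\varepsilon-\psi(0)$. By (3.8),

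$$u'(\bar v-v^0)=u'\xi_0+2s-u'\beta-u'r. \tag{3.13}$$

By (3.1) and (3.2), $|r_j|\le3B$ and $P_j|r_j|\le5\delta$. Moreover, $P_jr_j=P_j\varepsilon_j$. Hence, by (3.6) and (3.10),

$$|Q_jr_j|\le cD_j+c\min(\delta(e^{\omega_j}-1),1). \tag{3.14}$$

Finally, as in (3.7),

$$\langle(\eta-su)'v\rangle=\langle(\eta-su)'(v-\tilde v)\rangle\le c\sqrt{dh}\,|D|.$$

Insert this and (3.13) in the right side of (3.5). Taking $Q$–expectations, and using (3.14) and Lemma 3.2, gives the lemma. □

We use Lemma 3.3 twice. The first use gives moment bounds. Put $\ell=\log(1+1/\delta)$. Choose $\delta_1\le\min((2B)^{-1},c_2)$, depending only on $B$, so that $1\le\ell\le c_2/\delta$ for $\delta\le\delta_1$.

**Lemma 3.4.** *Let $\delta\le\delta_1$, $q\ge2$ and $\xi_0,w\in V$. Then,*

$$\Big\|\max_{\hat v\in\partial G^*(\xi_0)}|w'(\hat v-v^0)|\Big\|_q\le c|w|\big(\sqrt{dh}+|\xi_0|+\sqrt{q/\ell}\big), \tag{3.15}$$

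$$\Big\|\max_{\hat v\in\partial G^*(\xi_0)}|\hat v_j|\Big\|_q\le c\sqrt{h_j}\,\big(\sqrt{dh}+|\xi_0|+\sqrt q\big). \tag{3.16}$$

PROOF. The function $\delta(e^t-1)$ is convex, and takes the values $0$ and $1$ at $t=0$ and $t=\ell$. So, $\min(\delta(e^t-1),1)\le t/\ell$ for $t\ge0$. Take $\rho=\infty$ and $0\le\lambda\le\ell$. By Lemmas 3.2 and 3.3,

$$\frac{d}{d\lambda}\log E[e^{\lambda R}]=E_Q[R]\le cs^2+cs\ell^{-1}E_Q[|\omega|]\le cs^2.$$

Thus, $E[e^{\ell R}]\le\exp(c\ell s^2)$. Apply Markov's inequality and (3.5) to $u$ and to $-u$. For every $s\ge\sqrt{dh}+|\xi_0|$, we obtain

$$\Pr\Big\{\max_{\hat v\in\partial G^*(\xi_0)}|u'(\hat v-v^0)|>cs\Big\}\le2e^{-\ell s^2}.$$

Integration gives (3.15). For (3.16), take $w=H_j$, and note that $\|v_j^0\|_q\le c\sqrt{h_jq}$ by Hoeffding's inequality. □

In the second use of Lemma 3.3, these moment bounds allow $\lambda$ to be as large as $c_2/\delta$.

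PROOF OF THEOREM 2.1. For small $c_0$, (2.1) implies $x\ge2$. We may assume that $x\ge dh$. Otherwise, replace $x$ by $dh$, which satisfies (2.1) and $h^{1/4}(dh)^{3/4}\le\sqrt{dh}$. Let $M\ge2$ be a constant to be chosen, and take

$$\delta=M\sqrt{hx},\qquad \xi_0=0,\qquad u=Xb,\qquad s=\sqrt{dh}+\sqrt{\delta x/c_2}.$$

Once $M$ is fixed, we take $c_0$ so small that $\delta\le\delta_1$. Then,

$$\sqrt h\le s\le2\sqrt x,\qquad s|u_j|\le\delta,\qquad \lambda_0:=x/s^2\le c_2/\delta .$$

By (3.4), $D_j\le\langle(v_j-\tilde v_j)^2\rangle^{1/2}$. Apply (3.16) with $q=x$ at the points $2\eta$ and $\tilde\eta$, and note that $\langle|\eta|^2\rangle\le2s^2$. Minkowski's integral inequality gives $\|D_j\|_x\le c\sqrt{h_jx}$. By (3.16), the same bound holds for $O_j:=\max_{\hat v\in\partial G^*(0)}|\hat v_j|$. Also,

$$\sum_j(h_j/h)^{x/2}\le d/h\le h^{-3}\le e^{3x}.$$

So, by Markov's inequality,

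$$\sum_j\Pr\{D_j>\delta\}+\sum_j\Pr\{O_j\ge\delta\}\le(c_3/M)^x, \tag{3.17}$$

where $c_3$ does not depend on $M$.

Let $0\le\lambda\le\lambda_0$. If $D_j\le\delta$, then $\omega_j\le1/4$. Hence,

$$\min(\delta(e^{\omega_j}-1),1)\le2\delta\omega_j+I(D_j>\delta).$$

Lemmas 3.2 and 3.3 now give

$$E_Q[R]\le c_4s^2+c_4s\sqrt h\sum_jQ\{D_j>\delta\}, \tag{3.18}$$

where $c_4$ depends neither on $M$ nor on $\rho$. Choose

$$A=2c_4+2,\qquad \rho=As^2,\qquad M=\max(2,c_3e^A).$$

Let $\Lambda(\lambda)=\log E[\exp(\lambda\min(R,\rho))]$. Whenever $\Lambda(\lambda)\ge0$, we have $dQ/dP\le e^{\lambda\rho}\le e^{Ax}$. In that case, (3.17) and (3.18) give

$$\Lambda'(\lambda)\le E_Q[R]\le2c_4s^2.$$

Since $\Lambda(0)=0$, it follows that $\Lambda(\lambda_0)\le2c_4x$. Therefore,

$$\Pr\{R\ge As^2\}\le\exp(\Lambda(\lambda_0)-Ax)\le e^{-2x}.$$

We repeat the argument with $-u$ and use (3.5). With probability at least $1-2e^{-2x}$, every minimizer $\hat v$ of $G$ over $V$ satisfies

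$$|u'(\hat v-v^0)|\le As\le c(\sqrt{dh}+h^{1/4}x^{3/4}).$$

It remains to return to the original criterion. By (3.17), with probability at least $1-e^{-2x}$, all minimizers of $G$ lie in the open cube $(-\delta,\delta)^n$. They are then local, and hence global, minimizers of the original criterion. That criterion has no minimizer outside the open cube. Otherwise, by convexity, it would have one on the boundary of the cube, and this point would also minimize $G$. So, the two sets of minimizers coincide. Since $3e^{-2x}\le e^{-x}$, (2.2) and (2.3) follow. □

PROOF OF THEOREM 2.2. Let $\bar x=\max(x,dh)$ and $\delta=M\sqrt{h\bar x}$, with $M$ as above. Outside an event of probability $e^{-2x}$, the two criteria have the same minimizers. So, it suffices to bound over $T$ the random seminorm

$$N(b)=\max_{\hat v\in\partial G^*(0)}|(Xb)'(\hat v-v^0)|.$$

By continuity, we may assume that $T$ is finite. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives sets $T_k\subset T$, with at most $2^{2^k}$ points and equal to $T$ for large $k$, such that

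$$\sup_{b\in T}\sum_{k\ge0}2^{k/2}|b-\pi_k(b)|\le cw(T).$$

Here, $\pi_k(b)$ is a point of $T_k$ nearest to $b$.

Let $k_0$ be the least integer with $2^{k_0}\ge x+\ell dh$. For $k\ge k_0$ and any $b\in\mathbb R^d$, (3.15) with $q=2^{k+2}$ gives

$$\Pr\{N(b)>c\ell^{-1/2}2^{k/2}|b|\}\le\exp(-2^{k+2}).$$

Apply this to the vectors $\pi_{k_0}(b)$ at level $k_0$, and to the vectors $\pi_k(b)-\pi_{k-1}(b)$ at each level $k>k_0$. There are at most $2^{2^{k+1}}$ vectors at level $k$. So, the exceptional probabilities add up to at most $e^{-2x}$. Outside these events, the triangle inequality yields

$$\sup_{b\in T}N(b)\le c\ell^{-1/2}(2^{k_0/2}+w(T))\le c\sqrt{dh}+c\ell^{-1/2}(\sqrt x+w(T)).$$

For small $c_0$, $\ell\ge4^{-1}\log(1/(hx+dh^2))$. The theorem follows. □

PROOF OF THEOREM 2.3. We have $dh^2=(a_n^{-2}dh)(a_n^2h)\to0$. Given $K>0$, take $x=Ka_n^2+\log(1/h)$. Then, (2.1) holds for large $n$, and $h^{1/4}x^{3/4}=o(a_n)$. By Theorem 2.1, for $\tau>C\nu$ and large $n$,

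$$\Pr\{|b_n'\Delta_n|\ge\tau a_n\}\le\exp(-Ka_n^2).$$

This proves (1.2). If $\nu=0$, we apply (1.2) to each row of $A_n$. It shows that $a_n^{-1}A_nS_n^{1/2}(\hat\theta_n-\theta_0)$ and $a_n^{-1}A_n\zeta_n$ are exponentially equivalent.

The vector $A_n\zeta_n$ is a sum of independent centered vectors of norm at most $c\sqrt h=o(a_n^{-1})$. By Taylor's theorem, for each $t\in\mathbb R^p$,

$$a_n^{-2}\log E[\exp(a_nt'A_n\zeta_n)]\to2^{-1}t'\Sigma t .$$

The Gärtner–Ellis theorem gives the LDP for $a_n^{-1}A_n\zeta_n$. Exponential equivalence transfers it to the estimator (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.2.13). □

PROOF OF THEOREM 2.4. The sufficiency in (a) follows from Example 2.1, and that in (b) from (2.3). We may take $\theta_0=0$. Here, $W_n=kI_d+z_0z_0'$ and $S_n=\kappa W_n$, where $\kappa=\sqrt{2/\pi}$.

Let $U_0$ be the error at $z_0$. Let $\theta_i^-<\theta_i^+$ be the two middle order statistics of the $k$ errors at the $i$–th coordinate vector. The contribution of these $k$ observations to (1.1) is constant on $[\theta_i^-,\theta_i^+]$, and has slope at least $2$ in absolute value outside it. The term $|U_0-z_0'\theta|$ is Lipschitz in each coordinate with constant at most $1$. So, every minimizer lies in the box $\prod_i[\theta_i^-,\theta_i^+]$, and

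$$z_0'\hat\theta_n\ \text{ is the point of }[z_0'\theta^-,z_0'\theta^+]\text{ nearest to }U_0. \tag{3.19}$$

We use three standard facts on central normal order statistics (see David and Nagaraja, 2003): $\mathrm{Var}(\theta_1^\pm)=O(k^{-1})$; $k(\theta_1^+-\theta_1^-)$ converges in law to an exponential r.v.; and

$$E[\theta_1^+-\theta_1^-]=\binom{k}{k/2}\int_{\mathbb R}(\Phi(t)(1-\Phi(t)))^{k/2}\,dt\sim\frac{\sqrt{2\pi}}{k},$$

where $\Phi$ is the normal df. By symmetry and independence,

$$\sqrt k\,z_0'\theta^\pm=\pm\big(\sqrt{\pi/2}+o(1)\big)\sqrt{d/k}+O_P(1). \tag{3.20}$$

(a) If (1.4) fails, there are an $\epsilon>0$ and a subsequence along which one of the following two cases holds.

In the first case, $a_n^2\ge\epsilon k$. Choose $b_n$ so that $b_n'W_n^{1/2}\hat\theta_n$ is a positive multiple of the first coordinate of $\hat\theta_n$. The multiplier is at least $\sqrt k$. Let $t=\tau a_n/\sqrt k\ge\tau\sqrt\epsilon$. For a large fixed $\tau$ and all large $k$,

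$$\Pr\{b_n'W_n^{1/2}\hat\theta_n\ge\tau a_n\}\ge\Pr\{\theta_1^-\ge t\}\ge(1-\Phi(t))^{k/2+1}\ge\exp(-0.3\,\tau^2a_n^2).$$

Since $0.3<1/\pi$, the upper bound in the LDP fails.

In the second case, $a_n^2/k\to0$ and $d/k\ge\epsilon a_n^2$. Take $b_n=z_0$, so that $b_n'W_n^{1/2}\hat\theta_n=\sqrt{k+1}\,z_0'\hat\theta_n$. By (3.19) and (3.20), its absolute value is at least $\sqrt\epsilon\,a_n$ with probability tending to one. Again, the LDP fails.

(b) Suppose that $d/k^2\ge\epsilon$ along a subsequence. By (3.19) and (3.20), $|z_0'\hat\theta_n|\ge\min(|U_0|,\sqrt\epsilon)$ with probability tending to one.

(c) By (3.20), with probability tending to one, $|U_0|>\max(|z_0'\theta^-|,|z_0'\theta^+|)$. On this event, changing the sign of $U_0$ moves $z_0'\hat\theta_n$ from one end of the interval in (3.19) to the other. It moves $z_0'\zeta_n$ by $2(\kappa(k+1))^{-1/2}$.

Since $d\to\infty$, with probability tending to one a fixed positive fraction of the gaps $\theta_i^+-\theta_i^-$ exceed $1/k$. Then, $z_0'\Delta_n$ changes by at least

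$$(\kappa(k+1))^{1/2}z_0'(\theta^+-\theta^-)-2(\kappa(k+1))^{-1/2}\ge2c\sqrt{dh}.$$

So, at least one of the two values of $|z_0'\Delta_n|$ is at least $c\sqrt{dh}$. The two values have the same law, and (c) follows. □
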